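# THE VALUE FUNCTIONS OF TWO DUAL CONVEX MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *A closed convex perturbation function determines two value functions: $h$ for the perturbed primal problems and $k$ for the perturbed dual problems. We ask which pairs $(h,k)$ occur, in finite dimension and when both optimal values are finite.*

*In the first part, we add a new family of linear inequalities to three classical necessary conditions. The four conditions hold if and only if the pair can be realized on every bounded set. They characterize global realizability when the two unperturbed objective functions are finite everywhere. A less explicit criterion characterizes it without this hypothesis.*

*In the second part, we show that the classical conditions suffice when there is no duality gap, and that they always suffice near the origin. With a gap they do not suffice in general, even for two variables and two parameters. The finiteness hypothesis cannot be dropped.*

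## INTRODUCTION

In the duality theory of J. L. Joly and P. J. Laurent [3] and R. T. Rockafellar [6], a minimization problem $(P)$ and its dual $(Q)$ each come with a family of perturbations. Every notion of stability in [3] is a property of the value function $h$ of the first family or of the value function $k$ of the second. Several theorems of [3] pass information from one function to the other. For instance, when the values are finite, $h$ is lower semi-continuous at $0$ if and only if $k$ is. This paper asks whether anything else passes between them: *which two convex functions are the value functions of a pair of dual problems?*

For a single function the question comes down to describing the projections of closed convex sets. That description goes back to V. Klee [4]: they are the convex $F_\sigma$ sets. The known relations between $h$ and $k$ are in [3] and [6, § 30]. E. Ernst and M. Théra [1], and E. Ernst and M. Volle [2], studied how far qualification conditions are necessary for duality. J. Ma and D. Sun [5] recently solved a different simultaneous realization problem, for the dimensions of solution sets. To our knowledge, prescribing both value functions has not been considered.

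We work in finite dimension, with both optimal values finite. Without a duality gap, the classical relations turn out to be the only ones. With a gap, there are further relations between the values of $h$ and $k$ on the boundaries of their domains. We call them the *balance inequalities*. They play a role comparable to that of cyclic monotonicity for subdifferentials [6, Th. 24.8].

The first part gives the theory. Theorem (1.6.3) shows that the balance inequalities complete the list of conditions for realization on every bounded set. They also complete it for global realization when the objective functions of $(P)$ and $(Q)$ are finite everywhere. Theorem (1.5.1) is an exact global criterion without that hypothesis.

The second part treats the cases where the classical conditions suffice, and deduces a converse of Theorem (1.8.9) of [3]. It then gives an explicit inequality across a gap, and two examples showing that neither the new inequalities nor the finiteness hypothesis can be omitted.

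# THE TWO VALUE FUNCTIONS

## 1.1. Definitions and notations

Let $X=Y=\mathbb R^n$ and $U=V=\mathbb R^m$, with their Euclidean structures. We write $\Gamma_0$ for the class of proper l.s.c. convex functions, $\chi_C$ for the indicator of a set $C$, $\bar h$ for the l.s.c. hull of $h$, and
$$S(h)=\{(u,r)\mid h(u)<r\}$$
for its strict epigraph.

We use the standard facts of [6]. If $h$ is proper and convex, then $\bar h=h^{**}$ is proper and equals $h$ on $\operatorname{ri}\operatorname{dom}h$. The domains of $h$ and $\bar h$ have the same relative interior, and so do their epigraphs. A convex function which is finite at a relative interior point of its domain has a subgradient there.

A function $\theta$ is *superlinear* if $\theta(z)/|z|\to+\infty$ as $|z|\to\infty$. For $h$ proper and convex, $\bar h$ is superlinear if and only if $h^*$ is finite everywhere. We need the following result [7, Cor. 3.47].

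(1.1.1) If $\theta$ is proper, l.s.c. and superlinear, so is its convex hull $\operatorname{co}\theta$. At each point $z$ of its domain, $\operatorname{co}\theta(z)=\sum\lambda_i\theta(z_i)$ for some finite convex combination $z=\sum\lambda_iz_i$.

For $h$ proper, convex and finite at $0$, put
$$L(h)=\{u\mid h(\varepsilon u)<\infty\text{ and }h(-\varepsilon u)<\infty\text{ for some }\varepsilon>0\}.$$
This is the lineality space of the convex cone generated by $\operatorname{dom}h$. It depends only on $h$ near $0$. The definition gives:

(1.1.2) The set $L(h)\cap\operatorname{dom}h$ is a neighborhood of $0$ in $L(h)$. If a positive linear combination of points of $\operatorname{dom}h$ lies in $L(h)$, then so does each of these points.

Thus $L(h)\cap\operatorname{dom}h$ is the smallest face of $\operatorname{dom}h$ containing $0$.

## 1.2. The realization problem

For $\varphi\in\Gamma_0(X\times U)$ and $\psi=\varphi^*$, the two value functions are
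$$h_\varphi(u)=\inf_{x\in X}\varphi(x,u),\qquad k_\varphi(y)=\inf_{v\in V}\psi(y,v).$$
The problems $(P)$ and $(Q)$ consist in minimizing $\varphi(\cdot,0)=k_\varphi^*$ and $\psi(0,\cdot)=h_\varphi^*$ respectively [3, § 1.2]. If their values $h_\varphi(0)$ and $k_\varphi(0)$ are finite, both value functions are proper.

(1.2.1) *Definition*

A *pair* $(h,k)$ consists of proper convex functions on $U$ and $Y$, both finite at $0$. It is *realizable* if $h=h_\varphi$ and $k=k_\varphi$ for some $\varphi\in\Gamma_0(X\times U)$. It is *realizable on bounded sets* if, for each $\rho>0$, some $\varphi$ satisfies these equalities for $|u|<\rho$ and $|y|<\rho$.

For a pair we always write
$$f=k^*,\quad g=h^*,\quad \alpha=h(0),\quad\beta=k(0),\quad\gamma=\alpha+\beta,$$
$$L=L(h),\quad \bar L=L(\bar h),\quad M=L(k),\quad\bar M=L(\bar k).$$
Then $L\subset\bar L$ and $M\subset\bar M$. Each statement below has a symmetric form, obtained by exchanging $(P)$ and $(Q)$.

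(1.2.2) **Proposition**

A realizable pair satisfies the following conditions.

(C1) $h(0)=-\bar k(0)$ and $k(0)=-\bar h(0)$.

(C2) $S(h)$ and $S(k)$ are $\sigma$-compact.

(C3) If $0\in\operatorname{ri}\operatorname{dom}k$, then $h=\bar h$. If $0\in\operatorname{ri}\operatorname{dom}h$, then $k=\bar k$.

*Proof:*

We have $h(0)=\inf f=-\bar k(0)$, and symmetrically. The sets $S(h)$ and $S(k)$ are projections of the $\sigma$-compact sets $S(\varphi)$ and $S(\psi)$. If $0\in\operatorname{ri}\operatorname{dom}k$, then $\operatorname{ri}\operatorname{dom}\psi$ meets $\{0\}\times V$, and $h=g^*=\bar h$ by [6, Th. 6.6 and 16.3].

We call (C1)–(C3) the *classical conditions*. Under (C1) we have $\inf f=\alpha$ and $\inf g=\beta$, and $\gamma=h(0)-\bar h(0)\geqslant0$ is the duality gap.

## 1.3. The balance inequalities

(1.3.1) *Definition*

A *balanced family* consists of finitely many points $u_i\in U$ $(i\in I)$ and $y_j\in Y$ $(j\in J)$, sets of *marked* indices $I_0\subset I$ and $J_0\subset J$, and weights $\pi_{ij}\geqslant0$ such that
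$$\sum_j\pi_{ij}y_j=0\ \ (i\in I),\qquad \sum_i\pi_{ij}u_i=0\ \ (j\in J),\qquad \pi_{ij}=0\ \text{ on }I_0\times J_0 .$$
Put $r_i=\bar h(u_i)$ if $i$ is marked and $r_i=h(u_i)$ otherwise. Define $s_j$ in the same way from $\bar k$ and $k$. We require these numbers to be finite. The fourth condition is:

(C4) $\ \sum_{i,j}\pi_{ij}(r_i+s_j)\geqslant0$ for every balanced family.

Under (C1), Jensen's inequality only bounds this sum below by $-\gamma\sum\pi_{ij}$. Thus (C4) can give new information only when there is a gap.

(1.3.2) **Theorem**

Every realizable pair satisfies (C4).

*Proof:*

Discard the zero rows and columns of $\pi$, and let $\varepsilon>0$. For $i\notin I_0$ choose $x_i$ with $\varphi(x_i,u_i)\leqslant r_i+\varepsilon$. For $j\notin J_0$ choose $v_j$ with $\psi(y_j,v_j)\leqslant s_j+\varepsilon$. If neither index is marked, Fenchel's inequality gives
$$\pi_{ij}(r_i+s_j+2\varepsilon)\geqslant\pi_{ij}\big(\langle x_i,y_j\rangle+\langle u_i,v_j\rangle\big).$$

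Let $i\in I_0$. Row $i$ involves only unmarked indices $j$. Let $\bar v$ be the mean of the $v_j$ with the weights $\pi_{ij}$. The corresponding mean of the $y_j$ is $0$, so $g(\bar v)=\psi(0,\bar v)$ is at most the mean of the $s_j+\varepsilon$. Since $\bar h(u_i)+g(\bar v)\geqslant\langle u_i,\bar v\rangle$, we get
$$\sum_j\pi_{ij}(r_i+s_j+\varepsilon)\geqslant\sum_j\pi_{ij}\langle u_i,v_j\rangle .$$
Symmetrically, for $j\in J_0$,
$$\sum_i\pi_{ij}(r_i+s_j+\varepsilon)\geqslant\sum_i\pi_{ij}\langle x_i,y_j\rangle .$$

Adding all these inequalities yields
$$\sum_{i,j}\pi_{ij}(r_i+s_j+2\varepsilon)\geqslant\sum_{i\notin I_0}\Big\langle x_i,\sum_j\pi_{ij}y_j\Big\rangle+\sum_{j\notin J_0}\Big\langle\sum_i\pi_{ij}u_i,v_j\Big\rangle=0 .$$
Let $\varepsilon\to0$.

To use (C4) we put it in a dual form. Consider the four faces
$$F=L\cap\operatorname{dom}h,\quad \bar F=\bar L\cap\operatorname{dom}\bar h,\quad E=M\cap\operatorname{dom}k,\quad\bar E=\bar M\cap\operatorname{dom}\bar k .$$
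The bars on these sets refer to the functions and do not denote closures.

(1.3.3) *Definition*

A *multiplier system* consists of maps $\xi:F\to X$, $\bar\xi:\bar F\to X$, $\eta:E\to V$ and $\bar\eta:\bar E\to V$ such that

(a) $\langle\xi(u),y\rangle+\langle u,\eta(y)\rangle\leqslant h(u)+k(y)$ on $F\times E$,

(b) $\langle\bar\xi(u),y\rangle+\langle u,\eta(y)\rangle\leqslant \bar h(u)+k(y)$ on $\bar F\times E$,

(c) $\langle\xi(u),y\rangle+\langle u,\bar\eta(y)\rangle\leqslant h(u)+\bar k(y)$ on $F\times\bar E$.

(1.3.4) **Proposition**

A pair satisfying (C4) has a multiplier system.

*Proof:*

Let $i$ range over the disjoint union of $F$ and $\bar F$, and $j$ over that of $E$ and $\bar E$. The elements of $\bar F$ and $\bar E$ are marked, and $u_i,y_j,r_i,s_j$ have their previous meaning. Call $(i,j)$ an *edge* unless both indices are marked. For finitely supported weights $\pi\geqslant0$ on the edges, put
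$$T\pi=\Big(\big(\textstyle\sum_j\pi_{ij}y_j\big)_i,\big(\sum_i\pi_{ij}u_i\big)_j\Big)\in W=\bigoplus_iY\oplus\bigoplus_jU,\qquad c(\pi)=\sum\pi_{ij}(r_i+s_j).$$
By (C4), $T\pi=0$ implies $c(\pi)\geqslant0$.

Every edge $(i,j)$ has positive weight for some $\pi$ with $T\pi=0$. Indeed, for small $\varepsilon>0$, (1.1.2) gives indices $i',j'$, marked in the same way as $i,j$, with $u_{i'}=-\varepsilon u_i$ and $y_{j'}=-\varepsilon y_j$. Give the edges $(i,j),(i,j'),(i',j),(i',j')$ the weights $\varepsilon^2,\varepsilon,\varepsilon,1$.

It follows that the convex cone $W_0=\{T\pi\mid\pi\geqslant0\}$ is a linear subspace. On $W_0$ the function
$$N(w)=\inf\{c(\pi)\mid T\pi=w\}$$
is sublinear. It is finite, because $N(w)\geqslant-c(\pi')$ whenever $T\pi'=-w$.

By the Hahn–Banach theorem, some linear form on $W$ is at most $N$ on $W_0$. Such a form is given by vectors $\xi_i\in X$ and $\eta_j\in V$. Testing it on a single edge gives $\langle\xi_i,y_j\rangle+\langle u_i,\eta_j\rangle\leqslant r_i+s_j$. These are (a), (b) and (c).

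## 1.4. Raising the value functions on the boundary

We now show that one value function can be raised on the boundary of its domain without changing the other. The first proposition is a form of Klee's description of projections.

(1.4.1) **Proposition**

Let $k$ be proper, convex and finite at $0$, with $S(k)$ $\sigma$-compact. There is a function $\theta\in\Gamma_0(Y\times\mathbb R)$, nonincreasing in its last variable, such that
$$\operatorname{dom}\theta=S(k)\cup\{(0,k(0))\},\qquad\theta(0,s)=0\ \text{ for }s\geqslant k(0).$$

*Proof:*

The set $D=S(k)\cup\{(0,k(0))\}$ is convex. Write it as the union of nonempty compact sets $D_0=\{(0,k(0))\},D_1,D_2,\dots$, and put $c_j=j\,(1+\max_{z\in D_j}|z|)$.

The function $\theta_0(z)=\min\{c_j\mid z\in D_j\}$, equal to $+\infty$ outside $D$, is l.s.c. and superlinear. By (1.1.1), $\operatorname{co}\theta_0$ is convex with compact sublevel sets. It is nonnegative, vanishes on $D_0$, and has domain $D$. Take $\theta(y,s)=\min_{s'\leqslant s}\operatorname{co}\theta_0(y,s')$.

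(1.4.2) **Proposition**

Let $(h,k_1)$ be realizable, with $0\notin\operatorname{ri}\operatorname{dom}h$. Let $k\geqslant k_1$ be convex, with $\bar k=\bar k_1$, $k(0)=k_1(0)$ and $S(k)$ $\sigma$-compact. Then $(h,k)$ is realizable.

*Proof:*

Let $\varphi_1$ realize $(h,k_1)$, and let $\psi_1=\varphi_1^*$. Fix $u_0\in\operatorname{ri}\operatorname{dom}h$, take $\theta$ from (1.4.1), and put
$$\mathcal E=\{(y,v,s)\in\operatorname{epi}\psi_1\mid\theta(y,s)\leqslant h(u_0)+s-\langle u_0,v\rangle\}.$$
This set is closed, convex and stable under increase of $s$. It contains $(0,v,s)$ whenever $s\geqslant g(v)$, because then $s\geqslant k(0)$ and $h(u_0)+s\geqslant\langle u_0,v\rangle$. So $\mathcal E$ is the epigraph of a function $\psi\in\Gamma_0$ with $\psi\geqslant\psi_1$ and $\psi(0,\cdot)=g$. Put $\varphi=\psi^*\leqslant\varphi_1$.

Let $u\notin\operatorname{ri}\operatorname{dom}h$. Proper separation gives $w\in V$ such that
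$$\langle u',w\rangle\leqslant\langle u,w\rangle\ \text{ for all }u'\in\operatorname{dom}h,\qquad\langle u_0,w\rangle<\langle u,w\rangle .$$
In particular $\langle u,w\rangle\geqslant0$. If $(y,v,s)\in\operatorname{epi}\psi_1$ and $(y,s)\in S(k)$, we claim that
$$(y,\ v+tw,\ s+t\langle u,w\rangle)\in\mathcal E\quad\text{for large }t.\tag{$*$}$$
This point is in $\operatorname{epi}\psi_1$ for every $t\geqslant0$, because $\operatorname{dom}\varphi_1\subset X\times\operatorname{dom}h$. In the inequality defining $\mathcal E$, the left side stays at most $\theta(y,s)<\infty$, while the right side grows by $t\langle u-u_0,w\rangle$. This proves $(*)$.

The domain of $\theta$ shows that $k_\varphi\geqslant k$. If $s>k(y)$, then $s>k_1(y)$, so $(y,v,s)\in\operatorname{epi}\psi_1$ for some $v$. Applying $(*)$ with $u=0$ gives $k_\varphi(y)\leqslant s$. Hence $k_\varphi=k$.

Since $h_\varphi^*=g$ and $\varphi\leqslant\varphi_1$, we have $\bar h\leqslant h_\varphi\leqslant h$. So $h_\varphi=h$ on $\operatorname{ri}\operatorname{dom}h$. For any other $u$, $(*)$ gives
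$$\varphi(x,u)\geqslant\langle x,y\rangle+\langle u,v\rangle-s$$
whenever $(y,v,s)\in\operatorname{epi}\psi_1$ and $(y,s)\in S(k)$. These points are dense in $\operatorname{epi}\psi_1$, because $\operatorname{ri}\operatorname{epi}\psi_1$ projects onto $\operatorname{ri}\operatorname{epi}k_1=\operatorname{ri}\operatorname{epi}k\subset S(k)$. Thus $\varphi(x,u)=\varphi_1(x,u)$ for all $x$, and $h_\varphi(u)=h(u)$.

(1.4.3) **Corollary**

Let $(h,k)$ satisfy the classical conditions. If some realizable pair $(h_1,k_1)$ satisfies $\bar h\leqslant h_1\leqslant h$ and $\bar k\leqslant k_1\leqslant k$, then $(h,k)$ is realizable.

*Proof:*

We have $\bar h_1=\bar h$ and $\bar k_1=\bar k$. So (C1), applied to both pairs, gives $h_1(0)=h(0)$ and $k_1(0)=k(0)$. If $0\in\operatorname{ri}\operatorname{dom}h$, then $k_1=k$ by (C3). Otherwise (1.4.2) applies. In both cases $(h_1,k)$ is realizable. The symmetric argument then replaces $h_1$ by $h$.

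## 1.5. Reduction to the smallest faces

A *primal triple* is a point $(x,u,r)\in X\times U\times\mathbb R$, and its *base* is $(u,r)$. A *dual triple* is a point $(y,v,s)\in Y\times V\times\mathbb R$, and its base is $(y,s)$. The base of a set of triples is the set of their bases. A set of primal triples and a set of dual triples are *compatible* if
$$\langle x,y\rangle+\langle u,v\rangle\leqslant r+s$$
for all their elements. Translation by $z\in X$ acts on the coordinate $x$, and translation by $w\in V$ acts on the coordinate $v$.

(1.5.1) **Theorem**

A pair $(h,k)$ is realizable if and only if it satisfies the classical conditions and there are compatible convex sets $\mathcal P_0$ and $\mathcal D_0$ of primal and dual triples such that:

(i) their bases are $S(h+\chi_L)$ and $S(k+\chi_M)$;

(ii) $(x,0,r)\in\mathcal P_0$ implies $r\geqslant f(x)$, and $(0,v,s)\in\mathcal D_0$ implies $s\geqslant g(v)$.

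*Proof:*

For necessity, take the parts of $S(\varphi)$ and $S(\psi)$ where $u\in L$ and $y\in M$.

Conversely, we first construct triples over the rest of $S(h)$. For $u\in\operatorname{dom}h$, the function
$$\kappa(y)=\inf\{s-\langle u,v\rangle\mid(y,v,s)\in\mathcal D_0\}$$
is convex with domain $E$, and (ii) gives $\kappa(0)\geqslant-\bar h(u)$. Since $0\in\operatorname{ri}E$, it has a subgradient $x$ at $0$. Then $(x,u,r)$ is compatible with $\mathcal D_0$ for every $r\geqslant\bar h(u)$.

Let $\mathcal P_1$ be the set of all primal triples that are compatible with $\mathcal D_0$ and satisfy $u\notin L$ and $r>h(u)$. We have just seen that its base is $S(h)\setminus S(h+\chi_L)$. Compatibility with $\mathcal D_0$ is a closed condition, so by (C2) the set $\mathcal P_1$ is a union of compact sets $Q_1,Q_2,\dots$ Define $\mathcal D_1=R_1\cup R_2\cup\cdots$ symmetrically.

It remains to make these two sets compatible with each other. We choose $z_1,w_1,z_2,w_2,\dots$ in this order, with $z_i\in M^\perp$ and $w_j\in L^\perp$.

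The coordinates $y$ of the triples in $R_1\cup\dots\cup R_{i-1}$ form a compact subset of $\operatorname{dom}k\setminus M$. By (1.1.2), its convex hull is disjoint from $M$. Hence some $z\in M^\perp$ satisfies $\langle z,y\rangle\leqslant-1$ on it. For a large multiple $z_i$ of $z$, the set $Q_i+z_i$ is compatible with $R_j+w_j$ for all $j<i$. In the same way, choose $w_j$ so that $R_j+w_j$ is compatible with $Q_i+z_i$ for all $i\leqslant j$.

These translations do not affect compatibility with $\mathcal D_0$ or $\mathcal P_0$. Therefore
$$\mathcal P=\mathcal P_0\cup\bigcup_i(Q_i+z_i),\qquad\mathcal D=\mathcal D_0\cup\bigcup_j(R_j+w_j)$$
are compatible, and their bases are $S(h)$ and $S(k)$. Put
$$\varphi_1(x,u)=\max\Big\{\bar h(u),\ \sup_{(y,v,s)\in\mathcal D}\big(\langle x,y\rangle+\langle u,v\rangle-s\big)\Big\}.$$
We have $\mathcal P\subset\operatorname{epi}\varphi_1$ and $\mathcal D\subset\operatorname{epi}\varphi_1^*$. So $\varphi_1\in\Gamma_0$, $\ \bar h\leqslant h_{\varphi_1}\leqslant h$, and $k_{\varphi_1}\leqslant k$.

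Moreover $\varphi_1(x,0)=\max\{\bar h(0),f(x)\}=f(x)$, since $f\geqslant-k(0)=\bar h(0)$. Hence $k_{\varphi_1}\geqslant f^*=\bar k$. Corollary (1.4.3) completes the proof.

## 1.6. Characterization of the realizable pairs

A multiplier system controls its vectors only modulo $\bar M^\perp$ and $\bar L^\perp$. Condition (ii) of (1.5.1) concerns the whole vectors. The next proposition supplies the missing components.

(1.6.1) **Proposition**

Let $(h,k)$ satisfy the classical conditions and have a multiplier system. If $f$ and $g$ are finite everywhere, then $(h,k)$ is realizable.

*Proof:*

Let $\mathcal D'$ be the closed convex hull of the triples $(y,\eta(y),k(y))$, $y\in E$. Put
$$\mathcal D''=\{(y,v,s)\mid s>k(y),\ \text{and }(y,v,s')\in\mathcal D'\text{ for some }s'<s\}.$$
This set is convex and $\sigma$-compact, and its base is $S(k+\chi_M)$. Define $\mathcal P''$ in the same way from $\xi$. By (a), the sets $\mathcal P''$ and $\mathcal D''$ are compatible. By (b),
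$$\langle\bar\xi(u),y\rangle+\langle u,v\rangle<\bar h(u)+s\qquad\text{for }u\in\bar F,\ (y,v,s)\in\mathcal D''.\tag{$**$}$$
This inequality is unaffected by translations in $\bar L^\perp$.

Write $\mathcal D''$ as a union of nonempty compact convex sets $R_1,R_2,\dots$ We choose $w_j\in\bar L^\perp$ inductively so that the compact sets $Z_j=\operatorname{co}\bigcup_{i\leqslant j}(R_i+w_i)$ satisfy
$$(0,v,s)\in Z_j\ \Longrightarrow\ s>g(v).$$

Let $K$ be the compact set of all $(v,s,\tau)$ such that
$$(0,v,s)=(1-\tau)\zeta+\tau\zeta'\quad\text{for some }\zeta\in Z_{j-1},\ \zeta'\in R_j,\ \tau\in[0,1].$$
For $j=1$ we allow only $\tau=1$ and omit $\zeta$. We need $g(v+\tau w_j)<s$ on $K$, and we may assume $K\neq\varnothing$.

For $u\in\operatorname{dom}\bar h$ and $(v,s,\tau)\in K$, put
$$\Delta=\bar h(u)+s-\langle u,v\rangle .$$
Then $\Delta>0$ if $u\in\bar L$, by $(**)$. Also $\Delta>0$ if $\tau=0$, by the induction hypothesis. Let $\Pi$ be the orthogonal projection onto $\bar L^\perp$, and define
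$$\Theta(p)=\inf\{\Delta\mid u\in\operatorname{dom}\bar h,\ (v,s,\tau)\in K,\ \tau\,\Pi u=p\},\qquad p\in\bar L^\perp .$$
Since $g$ is finite, $\bar h$ is superlinear, so $\Delta$ has compact sublevel sets. Hence the infimum is attained when finite, and $\Theta$ is l.s.c. It is superlinear because $|p|\leqslant|u|$, and $\Theta(0)$ is finite because $u=0$ is allowed.

By (1.1.1),
$$\operatorname{co}\Theta(0)=\sum_l\lambda_l\Delta_l,\qquad\text{with }\lambda_l>0\text{ and }\sum_l\lambda_l\tau_lu_l\in\bar L .$$
By (1.1.2), each $l$ has $\tau_l=0$ or $u_l\in\bar L$. Hence $\operatorname{co}\Theta(0)>0$. As $\operatorname{co}\Theta$ is l.s.c., there are $\delta>0$ and $w_j\in\bar L^\perp$ with $\Theta(p)\geqslant\delta+\langle p,w_j\rangle$ for all $p$. This means that
$$\langle u,v+\tau w_j\rangle-\bar h(u)\leqslant s-\delta\qquad\text{for all }u\text{ and all }(v,s,\tau)\in K.$$
Thus $g(v+\tau w_j)<s$ on $K$, which completes the induction.

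Put $\mathcal D_0=\bigcup_jZ_j$. Construct $\mathcal P_0$ symmetrically, using (c) and translations in $\bar M^\perp$. These sets are convex and satisfy (i) and (ii) of (1.5.1). They remain compatible because $L\subset\bar L$ and $M\subset\bar M$. Theorem (1.5.1) applies.

(1.6.2) REMARK

Let $h_\rho$ and $k_\rho$ equal $h$ and $k$ on the closed balls of radius $\rho$, and $+\infty$ outside. This truncation preserves the classical conditions and the four spaces $L,\bar L,M,\bar M$. It does not decrease the functions or their l.s.c. hulls. So a multiplier system for $(h,k)$ restricts to one for $(h_\rho,k_\rho)$. The conjugates of $h_\rho$ and $k_\rho$ are finite everywhere.

(1.6.3) **Theorem**

For a pair $(h,k)$, the following three statements are equivalent:

(i) $(h,k)$ is realizable on bounded sets;

(ii) $(h,k)$ satisfies (C1), (C2), (C3) and (C4);

(iii) $(h,k)$ satisfies the classical conditions and has a multiplier system.

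If $f=k^*$ and $g=h^*$ are finite everywhere, they are also equivalent to:

(iv) $(h,k)$ is realizable.

*Proof:*

Assume (i). Functions which agree on an open ball have l.s.c. hulls which agree there, and every balanced family is bounded. So (C1) and (C4) follow from (1.2.2) and (1.3.2). Condition (C2) follows by taking a countable union of balls. Condition (C3) follows because the property $0\in\operatorname{ri}\operatorname{dom}k$ depends only on $k$ near $0$, and lower semi-continuity is local. Thus (i) implies (ii).

By (1.3.4), (ii) implies (iii). By (1.6.1) and (1.6.2), (iii) implies (i). When $f$ and $g$ are finite, (iii) implies (iv) by (1.6.1), and (iv) always implies (i).

# APPLICATIONS

We first list cases where the balance inequalities impose nothing, and then show what they exclude.

## 2.1. Cases where the classical conditions suffice

No finiteness assumption on $f$ or $g$ is made in this paragraph.

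(2.1.1) **Proposition**

A pair satisfying the classical conditions is realizable in each of the following cases:

(i) $\gamma=0$;

(ii) $0$ is an extreme point of $\operatorname{dom}h$ or of $\operatorname{dom}k$;

(iii) $m=1$ or $n=1$.

*Proof:*

In case (i), the function $f(x)+\bar h(u)-\alpha$ has conjugate $\bar k(y)+g(v)+\alpha$. It therefore realizes $(\bar h,\bar k)$, and (1.4.3) applies.

In case (ii), we may assume $M=\{0\}$. Apply (1.5.1) with
$$\mathcal P_0=\{(x,u,r)\mid u\in L,\ r>f(x)+h(u)-\alpha\},\qquad\mathcal D_0=\{(0,v,s)\mid s>g(v)\}.$$
They are compatible because $r+s>h(u)+g(v)\geqslant\langle u,v\rangle$.

In case (iii), say $n=1$. Either $M=\{0\}$, or $0$ is interior to $\operatorname{dom}k$ and then $\gamma=0$.

(2.1.2) **Proposition**

Every pair satisfying the classical conditions agrees near the origins with a realizable pair.

*Proof:*

By (2.1.1) we may assume $\gamma>0$. Choose subgradients $\xi,\bar\xi,\eta,\bar\eta$ at $0$ of
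$$\bar k+\chi_{\bar M},\qquad k+\chi_M,\qquad\bar h+\chi_{\bar L},\qquad h+\chi_L$$
respectively, and regard them as constant maps. They satisfy (b) and (c), by (C1). On $F\times E$ we have
$$h(u)+k(y)\geqslant\gamma+\langle u,\bar\eta\rangle+\langle\bar\xi,y\rangle,$$
so (a) holds for small $u$ and $y$. For small $\rho$, Proposition (1.6.1) therefore applies to $(h_\rho,k_\rho)$.

The stability notions of [3] depend only on $h$ and $k$ near $0$. So, in the present setting, every relation between the stability of $(P)$ and that of $(Q)$ is a consequence of the classical conditions.

We can also say which two unperturbed problems are dual to each other. Below, $f_\infty$ and $g_\infty$ denote recession functions.

(2.1.3) **Corollary**

Let $f\in\Gamma_0(X)$ and $g\in\Gamma_0(V)$ have finite infima $\alpha$ and $\beta$. There is $\varphi\in\Gamma_0(X\times U)$ with $\varphi(\cdot,0)=f$ and $\varphi^*(0,\cdot)=g$ if and only if one of the following holds:

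(i) $\alpha+\beta=0$;

(ii) $\alpha+\beta>0$, and neither $\{f_\infty=0\}$ nor $\{g_\infty=0\}$ is a linear subspace.

*Proof:*

Necessity follows from weak duality and [3, Th. (1.8.9)]. In case (i), take $\varphi(x,u)=f(x)+g^*(u)+\beta$.

In case (ii), $0\notin\operatorname{ri}\operatorname{dom}g^*$. Otherwise $g_\infty$, which is the support function of $\operatorname{dom}g^*$, would vanish exactly on a subspace. Let $h$ equal $g^*$ on $\operatorname{ri}\operatorname{dom}g^*$, $\alpha$ at $0$, and $+\infty$ elsewhere. It is convex since $\alpha>-\beta=g^*(0)$. Define $k$ symmetrically.

This pair satisfies the classical conditions, and $0$ is an extreme point of $\operatorname{dom}h$. By (2.1.1) it is realizable, and any realization has the required sections.

## 2.2. An inequality across the gap

For a realizable pair, Fenchel's inequality gives
$$h(u)+k(y)\geqslant\inf_{x\in\operatorname{dom}f}\langle x,y\rangle+\inf_{v\in\operatorname{dom}g}\langle u,v\rangle-\gamma .$$
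Along lines of subquadratic growth, the balance inequalities remove the term $-\gamma$.

(2.2.1) **Proposition**

Let $(h,k)$ satisfy (C4). Suppose that $h(tu)=o(t^2)$ and $k(ty)=o(t^2)$ as $|t|\to\infty$. Then
$$h(u)+k(y)\geqslant\inf_{x\in\operatorname{dom}f}\langle x,y\rangle+\inf_{v\in\operatorname{dom}g}\langle u,v\rangle .$$

*Proof:*

For $t>0$ let $(a_1,a_2,a_3,a_4)=(1,-t,t,-t)$, $u_i=a_iu$ and $y_j=a_jy$. Put $\pi_{ij}=1/|a_ia_j|$ if $j\equiv i$ or $j\equiv i-1\pmod 4$, and $\pi_{ij}=0$ otherwise. Mark $I_0=\{2\}$ and $J_0=\{4\}$.

The signs of the $a_i$ alternate and $\pi_{24}=0$, so this family is balanced. Five of its eight nonzero weights equal $t^{-2}$. Hence (C4) gives
$$0\leqslant h(u)+k(y)+\frac{\bar h(-tu)+k(y)}t+\frac{h(u)+\bar k(-ty)}t+o(1).$$
As $t\to\infty$, the quotient $\bar h(-tu)/t$ tends to $\sup_{v\in\operatorname{dom}g}\langle-u,v\rangle$ [6, Th. 8.5 and 13.3]. The corresponding statement holds for $\bar k$, and the result follows.

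EXAMPLE 1:

Let $m=n=2$. For $-1\leqslant a\leqslant1$, put
$$h_a(u_1,u_2)=\begin{cases}-1&\text{if }u_1>0,\\ \max(1-u_2,\,a)&\text{if }u_1=0,\\+\infty&\text{if }u_1<0.\end{cases}$$
All the pairs $(h_a,h_b)$ satisfy the classical conditions, with $\alpha=\beta=1$. They all have the same unperturbed problems: $f$ and $g$ equal $1$ on the half-line $(-\infty,0]\times\{0\}$ and $+\infty$ elsewhere.

(2.2.2) **Proposition**

The pair $(h_a,h_b)$ is realizable if and only if $a+b\geqslant0$.

*Proof:*

For necessity, apply (2.2.1) with $u=y=(0,2)$. For sufficiency, apply (1.5.1) with
$$\mathcal P_0=\{(0,u,r)\mid u_1=0,\ r>h_a(u)\},\qquad\mathcal D_0=\{(y,0,s)\mid y_1=0,\ s>h_b(y)\}.$$
They are compatible because $r+s>a+b\geqslant0$.

Taking $(a,b)=(-1,1)$ or $(1,-1)$, we see that the gap can disappear along the boundary line of the primal perturbations, or along that of the dual perturbations. Taking $(a,b)=(-1,-1)$, we see that in this family it cannot do both. By (2.1.1), the dimensions $m=n=2$ are the smallest possible for such an example.

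## 2.3. An obstruction at infinity

The last example shows that statement (iv) of Theorem (1.6.3) needs an additional hypothesis.

EXAMPLE 2:

Let $m=n=2$, and consider the closed convex set
$$G=\{v\mid 2\leqslant v_2<3,\ v_1\leqslant-1/(3-v_2)\}.$$
Its support function $\sigma_G$ has domain $\{u_1\geqslant0\}$, and $\sigma_G(0,p)=\max(2p,3p)$. Write $t_+=\max(t,0)$ and $e(q)=(1-2q)_+$. Define
$$h(u)=\sigma_G(u)\ \text{ if }u_1\neq0,\qquad h(0,p)=3+6(p-1)_+,$$
$$k(y)=-3\ \text{ if }y_1>0,\qquad k(0,q)=-3+3e(q)\ \text{ if }|q|\leqslant1,\qquad k=+\infty\ \text{ elsewhere}.$$
These functions are convex, with $\bar h=\sigma_G$ and $\bar k=-3+\chi_{\{y_1\geqslant0\}}$. The classical conditions hold, with $\alpha=3$ and $\beta=0$. We have $g=\chi_G$ and $\operatorname{dom}f=(-\infty,0]\times\{0\}$.

(2.3.1) **Proposition**

This pair is realizable on bounded sets, but it is not realizable.

*Proof:*

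The faces $F,\bar F,\bar E$ are the second coordinate axis, and $E=\{0\}\times[-1,1]$. Identify vectors on that axis with real numbers. Take $\xi=0$, $\bar\eta=0$, $\eta(q)=2e(q)$, and
$$\bar\xi(p)=2(2p-3)\ \text{ if }p\leqslant\tfrac32,\qquad\bar\xi(p)=\tfrac32(2p-3)\ \text{ if }p>\tfrac32 .$$
Condition (c) reads $0\leqslant6(p-1)_+$. Condition (a) reads $(2p-3)e(q)\leqslant6(p-1)_+$, which holds since $0\leqslant e\leqslant3$ on $[-1,1]$. Condition (b) reads
$$\bar\xi(p)\,q+(2p-3)e(q)\leqslant\max(2p,3p)-3,$$
and follows from $1-2q\leqslant e(q)\leqslant\frac32(1-q)$ on $[-1,1]$. By (1.6.3), the pair is realizable on bounded sets.

Suppose now that $\varphi$ realizes it. The points $(x_2,p)$ with $(x,(0,p))\in\operatorname{dom}\varphi$ form a convex subset of the plane on which $p$ takes all real values. This set meets $\{p=0\}$ only at the origin, because $x_2=0$ on $\operatorname{dom}f$. It is therefore a line $x_2=cp$.

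To each triple $((0,q),v,s)\in\operatorname{epi}\psi$ attach the number $\omega=v_2+cq$, which depends linearly on the triple. Fenchel's inequality gives $p\,\omega\leqslant h(0,p)+s$ for all $p$. Letting $p\to-\infty$, and then taking $p=1$, we obtain
$$0\leqslant\omega\leqslant3+s .$$
If $q=0$, then $v\in G$, so $2\leqslant\omega<3$.

Fix a triple with $q=-1$, and call its number $\omega'$. Its midpoint with a triple having $q=1$ has $q=0$. Hence $\omega'<6$.

On the other hand, $k(0,\frac12)=-3$, so there are triples with $q=\frac12$ and $\omega$ arbitrarily close to $0$. Combine the fixed triple with these, using the weights $\frac13$ and $\frac23$. The result has $q=0$, so $\frac13\omega'+\frac23\omega\geqslant2$. Hence $\omega'\geqslant6$, a contradiction.

## REFERENCES

1. E. ERNST and M. THÉRA, *On the necessity of the Moreau–Rockafellar–Robinson qualification condition in Banach spaces*, Math. Program., **117** (2009), 149-161.
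2. E. ERNST and M. VOLLE, *Zero duality gap for convex programs: a generalization of the Clark–Duffin theorem*, J. Optim. Theory Appl., **158** (2013), 668-686.
3. J. L. JOLY and P. J. LAURENT, *Stability and duality in convex minimization problems*, Rev. Française Informat. Recherche Opérationnelle, **5**, R-2 (1971), 3-42.
4. V. KLEE, *Some characterizations of convex polyhedra*, Acta Math., **102** (1959), 79-107.
5. J. MA and D. SUN, *Solution set dimensions in convex optimization and primal-polar facial signatures*, arXiv:2610.16901 (2026).
6. R. T. ROCKAFELLAR, *Convex Analysis*, Princeton Univ. Press (1970).
7. R. T. ROCKAFELLAR and R. J.-B. WETS, *Variational Analysis*, Springer (1998).
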